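# Finding the Noise: What It Costs to Certify Each Benchmark

Claude

*Autonomous unpublished manuscript*

## Abstract

How many answers must be generated to certify a score on a fixed benchmark? Existing results describe the worst benchmark in a class, or one benchmark in the limit of infinite precision. We determine the cost at each benchmark and each precision. For accuracy we give a formula that equals, up to universal constants, the cost of the best valid audit that knows everything about the benchmark except the order of its questions. One audit with no prior knowledge attains it. Besides the cost of Neyman allocation, the formula contains the cost of finding the noisy questions, which is governed by a Good–Turing missing mass. Because of this term, a less noisy benchmark can be polynomially more expensive. For the whole pass@$k$ curve, one audit is optimal at every benchmark in the same sense, up to logarithmic factors and the cost of one path. For best-of-$k$ we give an audit that learns its allocation without a pilot, as asked by Sarkar and Baichoo (2026). It is minimax, up to logarithms, on every class of benchmarks closed under reordering and noise reduction.

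## 1 Introduction

A benchmark score is an average over a fixed list of $M$ questions. On many questions a model is almost always right or almost always wrong, so the uncertainty sits in a minority of them. An auditor who knew which ones would spend most answers there, following Neyman (1934).

Sarkar and Baichoo (2026) studied this saving for best-of-$k$ curves with budgets up to $K$. The variance under the best allocation, which they call $\Gamma$, is about a tenth of the variance their practical audit pays for. They proved that a band of half-width $\varepsilon$ always costs order $K/\varepsilon+\Gamma/\varepsilon^2$ answers, and that an audit with a pilot reaches $\Gamma/\varepsilon^2$, up to a logarithm, as $\varepsilon\to0$. At the precision of their study the pilot costs more than it saves. They left open how to learn the allocation during the audit and pay only for the learning that is needed.

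To settle this one must know how much learning is needed, and to our knowledge that was unknown even for plain accuracy. No audit can match every competitor at every benchmark, because a competitor can guess which questions are solved and then check the guess. Shuffling the questions removes this trick. We therefore compare with the best audit designed for the given benchmark, run on its questions in random order.

**What one benchmark costs.**

- *Accuracy* (Theorem 1). The optimal cost is given by an explicit formula, up to universal constants, for every benchmark, precision and confidence level. A single audit attains it.
- *An audit without a pilot* (Theorem 2). It sweeps the list, samples in proportion to the square roots of the surprises it has seen, and uses both kinds of draw in its estimate.
- *A lower bound at every benchmark* (Lemma 5). Every adaptive audit pays for the probability mass it has not yet discovered, even if it knows the multiset of success probabilities.
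- *Pass@$k$* (Theorem 7). One audit certifies the whole curve at the optimal cost of each benchmark, up to logarithms and an additive $K$.
- *Best-of-$k$* (Theorem 9, Corollary 10). Over benchmarks with a given bound $\Gamma$, the cost up to logarithms is
$$\frac K\varepsilon+\min(M,\varepsilon^{-2})+\frac{\Gamma}{\varepsilon^2}+\min\Bigl\{\frac{\sqrt{K\Gamma}}{\varepsilon^2},\ \frac{(K^2M\Gamma)^{1/3}}{\varepsilon^{4/3}}\Bigr\}.$$
The last term is the price of learning the allocation. Optimality at every shuffled benchmark is impossible here, because scores can identify questions (Proposition 11).

**Outline.** Section 2 fixes the model. Section 3 states the result for accuracy, and Sections 4 and 5 prove its two halves. Section 6 treats whole curves. The longer proofs are in Appendices A–C.

## 2 The problem

**Questions and answers.** The benchmark is $\mathcal X=\{1,\dots,M\}$, and $\langle f\rangle=M^{-1}\sum_xf(x)$. Answers are independent, with an unknown law at each question.

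In the *coin model* an answer at $x$ is a correctness bit $Y$ with mean $p_x$, called its bias. An answer may be a complete run of any system that is graded right or wrong. The targets are the accuracy $\theta=\langle p\rangle$ and the pass@$k$ curve $\theta_k=\langle1-(1-p)^k\rangle$, $k\le K$ (Chen et al., 2021).

In the *scored model* an answer also carries a verifier score. Let $W_k$ be the correctness of the highest-scoring answer among $k$, and $p_k(x)=\mathbb E(W_k\mid x)$. The target is the best-of-$k$ curve $\theta_k=\langle p_k\rangle$, $k\le K$. We break ties with independent uniform keys, which gives the same $p_k$ as taking the first maximum.

**Audits.** An audit chooses questions and stops adaptively, after $N$ answers. It is *valid* if, at every law, it returns intervals of width at most $2\varepsilon$ that cover all targets with probability at least $1-\delta$.

Throughout, $\varepsilon\le1/32$, $\delta\le1/4$, $L=\log(1/\delta)$ and $0^0=1$. The sign $\lesssim$ hides universal constants. The notation $\widetilde O$ hides powers of $\log\{K/(\varepsilon\delta)\}$ and nothing that depends on $M$ or the law.

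**The best audit for a benchmark.** For a given target and law $P$, put
$$\mathrm{OPT}(P)=\inf_{\text{valid audits}}\ \frac1{M!}\sum_{\text{reorderings }P'\text{ of }P}\mathbb E_{P'}N .$$
The audit in the infimum may be designed for $P$. This is the order-oblivious notion of instance optimality (Afshani et al., 2017; Narayanan et al., 2024). Call an audit *symmetric* if it begins by shuffling the list. Shuffling preserves validity and turns the cost at $P$ into the average above, so lower bounds need only consider symmetric audits.

**A cost function.** For a set $S$ of questions, rates $s_x\ge0$ and a tolerance $\Delta>0$, let
$$\Psi(s,S,\Delta)=\frac{L|S|}\Delta+\frac L{\Delta^2}\Bigl(\sum_S\sqrt{s_x}\Bigr)^2+|S|\min_{r\ge0}\Bigl\{r+\frac L{\Delta^2}\sum_Ss_xe^{-rs_x}\Bigr\}.$$
Three properties follow directly from the definition, the last two by rescaling $r$.

- (P1) $\Psi$ increases with $S$, and dividing $\Delta$ by $c\ge1$ multiplies it by at most $c^2$.
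- (P2) $\Psi(cs,S,c\Delta)=\Psi(s,S,\Delta)/c$.
- (P3) If $s/c\le s'\le cs$, then $\Psi(s',S,\Delta)\le c\,\Psi(s,S,\Delta)$.

## 3 Accuracy: the price at every benchmark

Write $\sigma_x^2=p_x(1-p_x)$, and define
$$\mu_r(p)=\langle p(1-p)^r\rangle,\qquad \Lambda(p)=\langle1-p\rangle\min_{r=0,1,2,\dots}\Bigl\{rM+\frac{L\,\mu_{r+1}(p)}{\varepsilon^2}\Bigr\}.$$
Here $\mu_r(p)$ is the chance that a random question gives its first correct answer right after $r$ wrong ones. It is an expected missing mass in the sense of Good (1953). It also equals pass@$(r+1)$ minus pass@$r$.

**Theorem 1 (Price of accuracy).** *Let*
$$T_{\rm acc}(p)=\frac L\varepsilon+\frac{L\langle\sigma\rangle^2}{\varepsilon^2}+\min\Bigl\{M,\frac{L\theta(1-\theta)}{\varepsilon^2}\Bigr\}+\Lambda(p)+\Lambda(1-p).$$

*(i) For every $M$ and every $p\in[0,1]^M$, $\mathrm{OPT}(p)\gtrsim T_{\rm acc}(p)$.*

*(ii) One valid audit has $\mathbb E_pN\lesssim T_{\rm acc}(p)$ at every $p$.*

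**Four costs.** The first term rules out rare answers, the second is the cost of Neyman allocation, and the third tells solved questions from unsolved ones. All three have counterparts in Sarkar and Baichoo (2026).

The terms $\Lambda$ are the cost of *discovery*. About $M\langle1-p\rangle$ questions start with a wrong answer. Searching each of them $r$ more times costs $rM\langle1-p\rangle$ answers. The mass that stays hidden must be estimated by undirected sampling among those questions. The term $\Lambda(1-p)$ is the same search for hidden failures.

**An example.** Fix $\delta$ and take $\varepsilon=1/M$. Let $\sqrt M$ questions have bias $1/2$ and the rest bias $0$. The optimal cost has order $M\log M$. Now lower the bias of those questions to $M^{-1/4}$. No variance increases, but the optimal cost rises to order $M^{5/4}$, because the noisy questions have become hard to find. So no formula that is monotone in the variances can describe the cost of a benchmark.

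## 4 The square-root audit

All our upper bounds use one routine. It takes a list $S$ of $m$ questions. A *draw* at $x$ returns a fresh pair $(D,F)$, with $D\in[-1,1]^J$, a *flag* $F\in\{0,1\}$, and $D=0$ whenever $F=0$. Let $s_x=\mathbb P(F=1\mid x)$. The routine estimates $\sum_S\mathbb E(D\mid x)$ to within $\Delta$ in every coordinate, at a level $\delta'\le\delta$.

If $\Delta\ge m$ it returns zero. Otherwise put $\gamma=\Delta/(4m)$ and $L'=\log(2J/\delta')$. Epoch $i=1,2,\dots$ has $2^i$ steps.

1. *Sweep.* Each epoch goes through the list in rounds, one question per step, with a fresh random order in each round.
2. *Allocate.* Let $C_x$ count the flags at $x$ in the complete rounds of the previous epoch's sweep. Set
$$\pi_x=\frac1{2m}+\frac{\sqrt{C_x}}{2\sum_y\sqrt{C_y}},$$
or take $\pi$ uniform if there are no such flags.
3. *Draw.* A step takes a draw $(D,F)$ at the next question $X$ of the sweep, and a draw $(D',F')$ at $X'\sim\pi$. Let $\nu$ be the law of $X$ given the past, and $w_x=1/\{4m(\nu_x+\pi_x)\}\le1/2$. Record
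$$Z=w_XD+w_{X'}D',\qquad R=w_XF+w_{X'}F'.$$
4. *Bet.* Within an epoch let $V_t=2+\sum_{t'\le t}(\gamma+R_{t'}^2)$. Step $t$ of the epoch has weight $\lambda_t=\gamma t/(8V_{t-1})$.
5. *Stop.* When the total weight over all epochs reaches $2L'/\gamma$, return $4m\sum\lambda Z/\sum\lambda$.

The weights $w_x$ are the balance heuristic of Veach and Guibas (1995). The bets follow the predictable plug-in approach of Waudby-Smith and Ramdas (2024), tuned in the self-confident style of Auer et al. (2002).

**Theorem 2 (Square-root audit).** *With probability at least $1-\delta'$, every coordinate has error at most $\Delta$. For every integer $r\ge0$, the expected number of draws is at most a universal constant times*
$$rm+\frac{L'm}\Delta+\frac{L'}{\Delta^2}\Bigl\{\Bigl(\sum_S\sqrt{s_x}\Bigr)^2+m\sum_Ss_x(1-s_x)^r\Bigr\}.\tag{1}$$
*In particular it is $\lesssim(L'/L)\Psi(s,S,\Delta)$.*

*Proof of coverage.* Given the past, $Z$ has mean $z=\sum_S\mathbb E(D\mid x)/(4m)$, and each coordinate satisfies $|Z^{(j)}|\le R\le1$. Also $\lambda_t\le1/8$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the $2J$ processes $\exp\{\pm\sum\lambda(Z^{(j)}-z^{(j)})-\sum\lambda^2R^2\}$ are supermartingales. By Ville's inequality, with probability at least $1-\delta'$,
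$$\Bigl|\sum\lambda(Z^{(j)}-z^{(j)})\Bigr|\le\sum\lambda^2R^2+L'$$
at all times and for all $j$. Within an epoch $V_t\le2V_{t-1}$, so summation by parts gives, for every $n$,
$$\sum_{t\le n}\lambda_t^2R_t^2\le\frac{\gamma^2}{32}\sum_{t\le n}t^2\Bigl(\frac1{V_{t-1}}-\frac1{V_t}\Bigr)\le\frac{\gamma^2}{16}\sum_{t\le n}\frac t{V_{t-1}}=\frac\gamma2\sum_{t\le n}\lambda_t .$$
At the stopping time the weighted mean of $Z$ is therefore within $\gamma$ of $z$.

*Proof of the cost bound.* An epoch of $n$ steps has total weight at least $\gamma n^2/(16V_n)$. The audit thus stops by the end of that epoch if
$$V_n\le\gamma^2n^2/(32L').\tag{2}$$
Given the past, $\mathbb ER^2\le2\sum_x(\nu_x+\pi_x)w_x^2s_x\le\sum_xs_x/(8m^2\pi_x)$.

The counts $C_x$ are independent $\mathrm{Bin}(r_n,s_x)$ variables with $r_n=\lfloor n/(2m)\rfloor$. If $C_x=0$ then $1/\pi_x\le2m$. Otherwise $1/\pi_x\le2\sum_y\sqrt{C_y/C_x}$. For $s_x>0$, Jensen's inequality gives
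$$\mathbb E\sqrt{C_y}\le\sqrt{r_ns_y},\qquad \mathbb E(C_x^{-1/2};C_x>0)\le\Bigl(\mathbb E\frac2{C_x+1}\Bigr)^{1/2}\le\Bigl(\frac2{(r_n+1)s_x}\Bigr)^{1/2}.$$
So $\mathbb E(\sqrt{C_y/C_x};C_x>0)\le\sqrt{2s_y/s_x}$, which also holds for $y=x$. Hence
$$\mathbb EV_n\le2+n\gamma+\frac n{8m^2}\Bigl\{2m\sum_Ss_x(1-s_x)^{r_n}+3\Bigl(\sum_S\sqrt{s_x}\Bigr)^2\Bigr\}.$$

Let $n_*$ be a large constant times (1). For $n\ge n_*$ we have $r_n\ge r$, and Markov's inequality shows that (2) fails with probability at most $1/8$. This holds conditionally on everything before the previous epoch. Beyond $n_*$, every two epochs multiply the cost by $4$ and the chance of continuing by at most $1/8$. The expected number of steps is therefore $\lesssim n_*$. The last claim follows from $(1-s)^{\lfloor r\rfloor}\le e\cdot e^{-rs}$. ∎

**Two variants.** The *pooled* routine treats the benchmark as a single question, whose draw first picks $x$ uniformly. By (1) with $m=1$ and $r=0$, it reaches precision $\varepsilon$ in $\lesssim L'(1/\varepsilon+\langle s\rangle/\varepsilon^2)$ expected draws.

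To *race* a bounded number of audits, split the error level among them, give them one answer each in turn, and return the first result. The race is valid by a union bound. It costs a constant times the cheapest entrant.

*Proof of Theorem 1(ii).* Race three audits. Two are pooled, with $D=F=Y$ and with $D=F=1-Y$. The cheaper of these costs $\lesssim L/\varepsilon+L\theta(1-\theta)/\varepsilon^2$.

The third takes one answer per question and lets $S_b$ be the questions where that answer is $b$. On each $S_b$ it runs the routine with $D=F=\mathbf 1\{Y\ne b\}$ and tolerance $\varepsilon M/2$. This suffices because
$$M\theta=\sum_{S_0}p_x+|S_1|-\sum_{S_1}(1-p_x).$$
Questions join $S_0$ independently, so for $f,g\ge0$,
$$\mathbb E\Bigl[\sum_{S_0}f\sum_{S_0}g\Bigr]\le M^2\langle(1-p)f\rangle\langle(1-p)g\rangle+M\langle(1-p)fg\rangle .$$
Apply this to both products in the braces of (1), with $s=p$. In each case the last term is at most $M\langle\sigma^2\rangle\le M^2\langle\sigma\rangle^2$. Also $\langle(1-p)\sqrt p\rangle\le\langle\sigma\rangle$. Choosing the best $r$ bounds the expected cost on $S_0$ by a constant times $L/\varepsilon+L\langle\sigma\rangle^2/\varepsilon^2+\Lambda(p)$. The list $S_1$ is symmetric.

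If $M\le L\theta(1-\theta)/\varepsilon^2$, the third audit costs $\lesssim T_{\rm acc}$. Otherwise a pooled audit does. ∎

## 5 What no audit can avoid

We use the standard change of measure (Kaufmann et al., 2016). Suppose a procedure is accurate to within $\Delta$ at level $\delta$, and the targets of two laws $P,Q$ differ by more than $2\Delta$. Then
$$\sum_xn_x\,\mathrm{KL}(P_x\|Q_x)\ge\mathrm{kl}(1-\delta,\delta)\ge L/3,\tag{3}$$
where $n_x$ is the expected number of answers at $x$ under $P$. The next two lemmas adapt arguments of Sarkar and Baichoo (2026).

**Lemma 3 (Rare answers).** *For accuracy ($K=1$), and for best-of-$k$ at a law with bounded scores, every valid audit has $\mathbb EN\gtrsim LK/\varepsilon$.*

*Proof.* By symmetry let $\theta_K\le1/2$. With probability $\beta=5\varepsilon/K$, replace an answer by a correct one that outscores all others. Then $\theta_K$ rises by at least $(1-e^{-5\varepsilon})/2>2\varepsilon$. One answer has divergence at most $-\log(1-\beta)\le2\beta$. Apply (3). ∎

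The remaining bounds concern coins and a target $\Theta(p)=\sum_xg(p_x)$, where $g$ has slope between $1/4$ and $1$ on an interval $[0,b]$. Fix a symmetric procedure that, at every vector of biases, estimates $\Theta$ to within $\Delta$ with probability at least $1-\delta$. Let $\bar n$ be its expected cost at $p$, and let $S$ be a nonempty set of questions with $p_x\le b$.

**Lemma 4 (Allocation).** $L(\sum_S\sigma_x)^2/\Delta^2\lesssim\bar n+L|S|/\Delta$.

*Proof.* Let $n$ be the right side, and assume $\Sigma=\sum_S\sigma_x>0$. Put $\nu_x=n_x+n/|S|$ and $V=\sum_S\sigma_x^2/\nu_x$. By Cauchy–Schwarz, $V\ge\Sigma^2/(2n)$. Let $\lambda=9\Delta/V$.

If $\lambda>n/(2|S|)$, then $\Sigma^2<36\Delta|S|$ and we are done. Otherwise $q_x=p_x-\lambda\sigma_x^2/\nu_x$ is at least $p_x/2$. Replacing $p$ by $q$ on $S$ lowers $\Theta$ by at least $9\Delta/4$. Since $\mathrm{kl}(p_x,q_x)\le2\lambda^2\sigma_x^2/\nu_x^2$, inequality (3) gives $L/3\le2\lambda^2V\le324\,n\Delta^2/\Sigma^2$. ∎

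The central lower bound is the following.

**Lemma 5 (Hidden mass).** *There is a universal constant $C_0$ with this property. Let $S'=\{x\in S:p_x\le3/4\}$ and $m=|S'|\ge1$. Suppose $u>0$ satisfies*
$$um\ge C_0\Bigl\{\bar n+\frac{Lm}\Delta+\frac L{\Delta^2}\Bigl(\sum_{S'}\sqrt{p_x}\Bigr)^2\Bigr\},\qquad\sum_S(1-p_x)^{\lfloor u\rfloor}\le4m .$$
*Then*
$$\sum_S\min(p_x,1/u)(1-p_x)^{\lfloor u\rfloor}\lesssim u\Delta^2/L .$$

Appendix A proves this by turning a random few of the noisy questions into copies of quiet ones. The difficulty is that the audit is adaptive and knows the exact multiset, so what it sees at one position informs it about all the others. The proof represents the shuffle by independent sequential ranks, which separates the contributions of different questions.

**Corollary 6.** *If $p_x\le1/2$ on $S$, then $\Psi(p,S,\Delta)\lesssim\bar n+L|S|/\Delta$.*

*Proof.* Lemma 4 bounds the second term of $\Psi$. It also shows that Lemma 5 applies when $u|S|$ is a large constant times $\bar n+L|S|/\Delta$. Since $\min(p,1/u)\ge pe^{-up}$ and $1-p\ge e^{-2p}$, we get $\sum_Sp_xe^{-3up_x}\lesssim u\Delta^2/L$. Take $r=3u$ in $\Psi$. ∎

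*Proof of Theorem 1(i).* Take $g(p)=p$, $S=\mathcal X$ and $\Delta=\varepsilon M$, and estimate $\Theta$ by $M$ times the midpoint of the interval. Lemmas 3 and 4 give the first two terms. Since $\sqrt{p_x}\le2\sigma_x$ on $S'$, they also show that $u=C\bar n/m$ meets the first condition of Lemma 5 for every large enough constant $C$.

*The third term.* Exchanging right and wrong, assume $\theta\le1/2$. Then $m\ge M/3$, so the second condition holds. If $u\ge1$ then $\bar n\gtrsim M$. If $u<1$, Lemma 5 reads $M\theta\lesssim u\Delta^2/L$, which gives $\bar n\gtrsim L\theta/\varepsilon^2$.

*The term $\Lambda(p)$*, now for any $\theta$. Taking $r=0$ shows $\Lambda(p)\le L\theta(1-\theta)/\varepsilon^2$. By the third term we may therefore assume $\bar n\gtrsim M$, and so $u\ge1$. Put $M'=\sum_x(1-p_x)$, so that
$$\Lambda(p)=M'\min_r\{r+LM\mu_{r+1}/\Delta^2\}.$$
If $M'>4m$, questions with $p_x>3/4$ supply three quarters of $M'$, so $M'\le2\sum_x\sigma_x^2$. Then $r=0$ gives $\Lambda(p)\le2L\langle\sigma\rangle^2/\varepsilon^2$.

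If $0<M'\le4m$, Lemma 5 applies. Since $p(1-p)^{\lceil u\rceil}\le\min(p,1/u)$, it gives $M\mu_{2\lceil u\rceil}\lesssim u\Delta^2/L$. Hence $\Lambda(p)\lesssim mu\lesssim\bar n$. The term $\Lambda(1-p)$ is symmetric. ∎

## 6 Whole curves

### 6.1 Pass@$k$

At budget $k$ the relevant questions are those that are still hard, $\mathcal B_k=\{x:p_x\le1/k\}$. The whole curve costs about as much as the most expensive of these sublists.

**Theorem 7 (Price of a pass@$k$ curve).** *Let*
$$T_{\rm pass}(p)=T_{\rm acc}(p)+\max_{2\le k\le K}\Psi(p,\mathcal B_k,\varepsilon M/k).$$
*Then $T_{\rm pass}(p)\lesssim\mathrm{OPT}(p)+LK$ for every $p$, and one valid audit has $\mathbb E_pN=\widetilde O(T_{\rm pass}(p))$ at every $p$. Hence $\mathbb E_pN=\widetilde O(\mathrm{OPT}(p)+K)$.*

The proof is in Appendix B.

### 6.2 Best-of-$k$

Write $\sigma_k^2=p_k(1-p_k)$ and $\omega_k=\min(p_k,1-p_k)$, so that $\sigma_k^2\le\omega_k\le2\sigma_k^2$. For continuous scores, Sarkar and Baichoo (2026) define
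$$v_k(x)=k^2\,\mathrm{Var}\{\mathbb E(W_k\mid\text{first answer},x)\mid x\},\qquad\Gamma=\min_a\max_{k\le K}\frac1{M^2}\sum_x\frac{v_k(x)}{a_x},$$
where $a$ ranges over probability vectors and $0/0=0$. They show $v_k\le k\sigma_k^2$. Part (iii) below is a converse along the curve. It is the reason an audit that reads only the running winner of each path can compete with $\Gamma$.

**Lemma 8 (Winners).** *At every question the following hold.*

*(i) $\omega_j\ge(j/k)\omega_k$ for $j\le k$, and $\omega_j\ge\omega_k^{j/k}$ for $j\ge k$.*

*(ii) The probability that $W_j\ne W_k$ for some $j\in(k,2k]$ lies in $[\sigma_k^2,4\sigma_k^2]$.*

*(iii) For continuous scores, $k\sigma_k^2\le27\,v_{\lceil k/3\rceil}$. Consequently $k\langle\sigma_k\rangle^2\le27\,\Gamma$ for all $k\le K$.*

*Proof.* Let $f_y(u)$ be the probability of label $y$ at score percentile $u$. Then $P_k(y):=\mathbb P(W_k=y)=\int_0^1ku^{k-1}f_y(u)\,du$.

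(i) The ratio $P_k(y)/k$ decreases in $k$, which gives the first claim. For $j\ge k$, substitute $t=u^k$. Then $P_j(y)$ integrates the increasing function $(j/k)t^{j/k-1}$ against a function with values in $[0,1]$ and integral $P_k(y)$. This is smallest for the indicator of $[0,P_k(y)]$, where it equals $P_k(y)^{j/k}$.

(ii) The winners of the two halves of a path of length $2k$ disagree with probability $2\sigma_k^2$. By symmetry $\mathbb P(W_{2k}\ne W_k)=\sigma_k^2$, as in Lemma 3 of Sarkar and Baichoo. For the upper bound, choose $y$ with $P_k(y)=\omega_k$. A change requires $W_k=y$, or a score record with label $y$ at some position $j\in(k,2k]$. Each such record has probability $P_j(y)/j\le\omega_k/k$. The total is at most $2\omega_k$.

(iii) Put $j=\lceil k/3\rceil$ and $i=k-2j+2\ge k/3$. Let $\phi(z)$ be the probability that the winner among an answer $z$ and $j-1$ fresh answers is correct.

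Take a correct $z$ and an incorrect $z'$, with percentiles $u$ and $u'$. Against the same $j-1$ companions, $z$ never gives a worse outcome than $z'$. It gives a better one when all companions lie below both. So $\phi(z)-\phi(z')\ge(uu')^{j-1}$.

The law $\nu$ of the winner of $i$ answers has density $iu^{i-1}\le i$ with respect to the law of one answer. Therefore
$$i\,\mathrm{Var}\,\phi\ge\mathrm{Var}_\nu\phi\ge\prod_{y=0,1}\int_0^1iu^{i-1}u^{2j-2}f_y(u)\,du=\frac{i^2}{k^2}\sigma_k^2 .$$
Thus $v_j\ge j^2i\sigma_k^2/k^2\ge k\sigma_k^2/27$. Finally, $\Gamma\ge\langle\sqrt{v_j}\rangle^2$ by Cauchy–Schwarz. ∎

Say that $Q$ is *no noisier* than $P$ if each $\sigma_k^2(x)$, $k\le K$, is at most as large under $Q$ as under $P$. Put $M_\varepsilon=\min(M,\varepsilon^{-2})$.

**Theorem 9 (Price of a best-of-$k$ curve).** *Let*
$$T_{\rm best}(P)=M_\varepsilon+\max_{k\le K}\,k\,\Psi(\sigma_k^2,\mathcal X,\varepsilon M).$$

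*(i) One valid audit has $\mathbb E_PN=\widetilde O(T_{\rm best}(P))$ at every law $P$.*

*(ii) For every $P$ there is a law $Q$, with continuous scores and no noisier than $P$, such that $\mathrm{OPT}(Q)\gtrsim T_{\rm best}(P)/\log^2(1/\varepsilon)$.*

The same audit is therefore minimax, up to logarithms, on every class closed under reordering and under passing to a continuous-score law that is no noisier. The classes in Theorem 4 of Sarkar and Baichoo are examples.

**Corollary 10 (Price of learning the allocation).** *Let $0\le\Gamma_0\le K/4$ and*
$$T(\Gamma_0)=\frac K\varepsilon+M_\varepsilon+\frac{\Gamma_0}{\varepsilon^2}+\min\Bigl\{\frac{\sqrt{K\Gamma_0}}{\varepsilon^2},\frac{(K^2M\Gamma_0)^{1/3}}{\varepsilon^{4/3}}\Bigr\}.$$
*The audit of Theorem 9 costs $\widetilde O(T(\Gamma_0))$ at every continuous-score law with $\Gamma\le\Gamma_0$, without being told $\Gamma_0$. Every valid audit costs $\gtrsim T(\Gamma_0)$ at some such law.*

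Both results are proved in Appendix C. In particular, the audit costs $\widetilde O(\Gamma/\varepsilon^2)$ as soon as $\varepsilon\le\Gamma/(K\sqrt M)$. At any precision, the last term of $T(\Gamma)$ is at most $M^{1/3}(K/\varepsilon+\Gamma/\varepsilon^2)$.

The law $Q$ in Theorem 9(ii) cannot be replaced by $P$, whichever audit is used.

**Proposition 11 (Scores can undo the shuffle).** *Let $K=1$, $\delta=1/4$, $M=t^3$ for an integer $t\ge4$, and $\varepsilon=1/M$. For every valid audit in the scored model there is a law $P$ with $\mathrm{OPT}(P)\lesssim M$ at which the audit's cost, averaged over reorderings, is $\gtrsim M^{4/3}$.*

*Proof.* Let $p$ have $t^2$ entries equal to $1/t$ and the rest zero. Separating $r\ge t$ from $r<t$ gives $\Lambda(p)\gtrsim Mt$.

Make the audit symmetric, and attach to each answer at question $x$ an independent score uniform on $[x,x+1)$. This yields a valid audit for coins. By Theorem 1 it costs $\gtrsim M^{4/3}$ at some reordering of $p$. Let $P$ be that reordering with these scores.

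An audit designed for $P$ reads one score per question. It splits the list according to whether that score belongs to a noisy question of $P$. It then runs the routine on both parts with $D=F=Y$ and tolerance $1/2$. This is valid at every law. By (1) with $r=0$, it costs $\lesssim M$ at every reordering of $P$. ∎

## 7 Related work

**Adaptive stratified sampling.** Carpentier et al. (2015) learn Neyman's allocation under a fixed budget $n$. Carpentier and Munos (2012) show that the worst-case excess of a variance surrogate over the oracle has order $M^{1/3}n^{-4/3}$, up to a logarithm. The exponents of Corollary 10 come from a similar trade-off. Their lower bound is a worst case for that surrogate. Theorem 1 covers every estimator and every benchmark, including budgets smaller than the number of strata.

**Instance optimality.** Dagum et al. (2000) and Narayanan et al. (2024) give instance-optimal estimators of a mean from one sampling distribution, and the pooled routine recovers the latter's rate. Narayanan et al. also treat shuffled lists in which one read reveals a whole block. Here one read reveals a single noisy bit, which creates the discovery cost. Lee and Valiant (2021) prove fully adaptive lower bounds for an infinite population of coins with a gap between two types. Lemma 5 concerns an arbitrary finite multiset.

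**Sequential evaluation.** Spertus et al. (2024) and Hait (2026) study anytime-valid inference for stratified means. Zhang et al. (2026) find when pass@$k$ can be estimated consistently from shorter runs. They also give sequential intervals and asymptotic allocations for a fixed list. Theorem 7 addresses a different question, the optimal finite-precision cost at each list.

**The closest work.** The model, the quantity $\Gamma$ and the open problem are due to Sarkar and Baichoo (2026). We also reuse their dyadic decomposition of a curve, a form of multilevel Monte Carlo (Giles, 2015), and their device of running audits side by side. The discovery term, its lower bound, the audit that attains it and Lemma 8(iii) are the additions here.

## 8 Discussion

At finite precision the cost of a benchmark depends both on how much noise it has and on how hard that noise is to find. For accuracy these two effects, together with the two basic costs of rare answers and unknown solved questions, determine the optimum up to constants. The second effect can be read from the slopes of the pass@$k$ curve and of its counterpart for failures.

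The results count generated answers only. The constants are not optimized and we ran no experiments, so we make no claim that this audit beats the paired audit of Sarkar and Baichoo at their sample sizes. The results for curves lose logarithms, and the comparison with $\Gamma$ assumes continuous scores. Majority-vote curves are not treated.

## Appendix A. Proof of Lemma 5

The implied constants below do not depend on $C_0$. Taking the median of a bounded number of runs changes $\bar n$ and $L$ by constant factors. We may therefore assume that $L$ exceeds a large universal constant. Write $r=\lfloor u\rfloor$.

### A.1 Decoys and a test

Put
$$\tau=4\Bigl(\frac1m\sum_{S'}\sqrt{p_x}\Bigr)^2,\qquad\mathcal D=\{x\in S':p_x\le\tau\},\qquad\mathcal H=\{x\in S:p_x>2\tau\}.$$
The members of $\mathcal D$ are the *decoys*. By Markov's inequality, $d=|\mathcal D|\ge m/2$. The hypothesis gives $u\Delta^2/L\ge C_0\max(\Delta,m\tau/4)$.

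Questions in $S\setminus\mathcal H$ contribute at most $8m\tau$ to the sum in the lemma. It remains to bound
$$\Phi=\sum_{\mathcal H}\min(p_x,1/u)(1-p_x)^r\le4m/u .$$
We may assume $\Phi\ge u\Delta^2/L$. Then $\mathcal H$ is nonempty, so $\tau<b/2$. Moreover, each of
$$\frac\Delta\Phi,\qquad\frac1{u\Delta},\qquad\frac{d\tau}\Phi,\qquad u\tau,\qquad\frac{d\tau}{u\Delta^2}\tag{4}$$
is at most $16/C_0$, which we take to be small.

Let $n=\lfloor ud/8\rfloor$. The *test* accepts if the procedure stops within $n$ answers with an output within $\Delta$ of $\Theta(p)$. At $p$ it accepts with probability at least $0.7$, by Markov's inequality. Call $q$ *far* if $\Theta(q)<\Theta(p)-2\Delta$. At a far $q$ the test accepts with probability at most $\delta$.

Let $B=1+\lfloor30\sqrt{ud\tau}\rfloor$. Round each decoy's bias up to one of the values $\tau i^2/B^2$, $1\le i\le B$. Call the result $p'$, and let $d_i$ count the decoys of value $i$.

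One answer has divergence at most $8\tau/B^2$ between $p$ and $p'$, so $n$ answers have at most $1/900$. By Pinsker's inequality the test accepts $p'$ with probability at least $0.67$. Also $0\le\Theta(p')-\Theta(p)\le2d\tau/B\le\Delta$, by (4).

### A.2 The alternatives

For each $j$, fix nonnegative integers $j_i\le(j+B)d_i/d$ with sum $j$. They exist because the integer parts of these bounds add up to at least $j$.

For $A\subseteq\mathcal H$ with $|A|=j$, obtain $q^A$ from $p'$ by turning the members of $A$ into decoys, $j_i$ of them with value $i$. This lowers $\Theta$ by at least $\sum_Ap_x/8$. So $q^A$ is far whenever
$$\sum_A\min(p_x,1/u)>24\Delta .\tag{5}$$

### A.3 A summary that reproduces the test

Fix $A$ and run the test at $q^A$. Disclose the positions of all questions outside $\mathcal D\cup\mathcal H$. The other positions hold $\mathcal H\setminus A$ and $d+j$ decoys in uniformly random order. Realize each answer as $\mathbf 1\{U\le\text{bias}\}$ with a fresh uniform $U$. Once the content of a position is disclosed, its answers can be simulated.

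Give $x\in\mathcal H\setminus A$ the *level* $p_x$, and give every decoy the level $\tau$. A position is *loud* if one of its first $r$ uniforms is at most its level, and *silent* otherwise. Disclose the contents of all loud positions at the start.

A *probe* is an answer after the first $r$ at an undisclosed position. At most $n/(r+1)\le d/8$ positions are probed. Probes take their uniforms in turn from one sequence $U_1,\dots,U_n$.

Order $\mathcal H$ by decreasing bias. A probe with uniform $U$ goes in this order through the silent $x\in\mathcal H\setminus A$ with $p_x\ge U$. For each, it *queries* whether the position holds $x$, skipping queries already made at that position. There are three outcomes.

- A query is answered yes. The probe stops and the position is disclosed.
- No query is answered yes and $U\le\tau$. The position holds a decoy, whose bias is disclosed.
- Otherwise the answer is $0$.

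Question $x$ is thus queried at most
$$h_x=\min\bigl(\#\{t\le n:U_t\le p_x\},\ \lfloor d/8\rfloor\bigr)$$
times. Let $N_x$ be the number of silent positions minus the number of silent members of $\mathcal H\setminus A$ that precede $x$.

**Claim.** *Given the loud positions and their contents, the replies have the following law. Draw independent $J_x$, uniform on $\{1,\dots,N_x\}$, and answer yes to exactly the $J_x$th query about $x$.*

To see this, fix a possible history and place the silent members of $\mathcal H\setminus A$ in order. Question $x$ chooses uniformly among $N_x$ free positions. A position queried about $x$ has already answered no for all silent predecessors of $x$, so it is free in every consistent placement.

If $x$ was located, exactly one choice is consistent. If it was not located after $y_x$ queries, exactly $N_x-y_x$ choices are consistent. The history therefore has probability
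$$\prod_{\rm located}\frac1{N_x}\prod_{\rm not\ located}\Bigl(1-\frac{y_x}{N_x}\Bigr),$$
which proves the claim. It is an adaptive form of the independence of sequential ranks (Rényi, 1962).

Now generate the following *summary*.

- **(a)** The uniforms $U_1,\dots,U_n$.
- **(b)** A mark for each $x\in\mathcal H$. Members of $A$ are *hidden*. Independently, each $x\notin A$ is *loud* with probability $1-(1-p_x)^r$. If not loud, it is *listed* with probability $\beta_x=4h_x/d\le1/2$, and hidden otherwise.
- **(c)** The number of loud decoys, with law $\mathrm{Bin}(d+j,\alpha)$, where $\alpha=1-(1-\tau)^r\le u\tau$.
- **(d)** If that number is at most $d/2$, so that every $N_x\ge d/2$: for each listed $x$, an independent coin with heads probability $d/(4N_x)\le1/2$.
- **(e)** The first $n'=\lfloor20ud\tau\rfloor\le d/2$ entries of a random ordering of the decoy values.

The test can be simulated from the summary *without knowing $A$*. Place the initially disclosed questions at random. If $x$ is listed and its coin shows heads, draw $J_x$ uniformly from $\{1,\dots,h_x\}$. Answer no to all queries about any other $x$. For a silent $x\notin A$, each value $J_x\le h_x$ then has probability $\beta_x\cdot d/(4N_x)\cdot h_x^{-1}=1/N_x$, as the claim requires. Take the disclosed decoy values from (e), and reject if more than $n'$ are needed.

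The simulation accepts with at most the probability that the test does at $q^A$. When $A=\emptyset$, the expected number of decoy values needed is at most $9ud\tau/8$. By Markov's inequality the simulation then accepts with probability at least $0.6$.

### A.4 Two laws for the summary

Let $\eta=100\Delta/\Phi\le1/2$ and $\eta_x=\eta(1-p_x)^r$. Define two joint laws of $A$ and the summary.

- Under $\mathbb Q$, each $x\in\mathcal H$ joins $A$ independently with probability $\eta_x$, and the summary is generated from $A$.
- Under $\mathbb P$, the summary is generated from the empty set. Then $A$ is drawn from its $\mathbb Q$-conditional law given (a) and (b).

Put $\rho_x=(1-p_x)^r(1-\beta_x)$, so that $\rho_x\ge(1-p_x)^r/2\ge\eta_x$. Questions with $\rho_x=0$ are loud under both laws and can be ignored. Under $\mathbb P$ and given (a), questions join $A$ independently with probabilities
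$$\frac{\rho_x\eta_x}{\eta_x+(1-\eta_x)\rho_x}\in[\eta_x/2,\ \eta_x].$$
The sum in (5) thus has conditional mean at least $50\Delta$ and variance at most $100\Delta/u$. By (4) and Chebyshev's inequality, (5) holds with probability at least $0.9$.

The event that $q^A$ is far and the simulation accepts therefore has probability at least $1/2$ under $\mathbb P$. It has probability at most $\delta$ under $\mathbb Q$. Hence
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge L/2-\log2 .\tag{6}$$

### A.5 The divergence

We have $\sum_x\eta_x\le8\eta d$ and $\eta d\ge\eta u\Phi/8\ge1$. So $\mathbb Ej^2\lesssim\eta^2d^2$ under $\mathbb P$. This remains true given (a) and given that a particular question is listed.

Apply the chain rule in the order (a), (b), $A$, (c), (d), (e). Part (a) and the set $A$ contribute nothing. We use $\mathrm{kl}(y,y')\le(y-y')^2/\{y'(1-y')\}$.

*Marks.* The chance of being hidden changes from $\rho_x$ to $\rho_x+\eta_x(1-\rho_x)$, and the ratio of the other two marks is unchanged. Question $x$ contributes at most
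$$2\eta_x^2(1-\rho_x)/\rho_x\le4\eta^2(1-p_x)^r(1-\rho_x).$$
Since $\mathbb E\beta_x\le\min(1,up_x)/2$, we have $\mathbb E(1-\rho_x)\le\frac32\min(1,up_x)$. The total is at most $6\eta^2u\Phi$.

*Loud decoys.* At a count $X$, the likelihood ratio of $\mathrm{Bin}(d,\alpha)$ to $\mathrm{Bin}(d+j,\alpha)$ is
$$\prod_{i=1}^j\frac{d-X+i}{(d+i)(1-\alpha)}.$$
Jensen's inequality, applied to each factor, bounds the divergence by $2\alpha j^2/d$. Its mean is $\lesssim\eta^2ud\tau\le\eta^2u\Phi$.

*Coins.* Given the marks, $A$ and (c), the number $N_x$ is larger under $\mathbb Q$ than under $\mathbb P$ by at most $j$. Each coin contributes at most $j^2/N_x^2\le4j^2/d^2$. The expected number of listed questions is at most $u\Phi/2$, so the total is $\lesssim\eta^2u\Phi$.

*Decoy values.* Suppose $c_i$ decoys of value $i$ remain under $\mathbb P$, with total $c\ge d/2$. Under $\mathbb Q$ the counts are $c_i+j_i$. Using $y/(1+y)\le\log(1+y)\le y$, the next entry has divergence
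$$\log\Bigl(1+\frac jc\Bigr)-\sum_{c_i>0}\frac{c_i}c\log\Bigl(1+\frac{j_i}{c_i}\Bigr)\le\frac1c\sum_{j_i\ge1}\frac{j_i^2}{c_i+j_i}.$$
The count $c_i$ is hypergeometric and independent of $A$. Vandermonde's identity gives
$$\mathbb E\frac1{c_i+1}\le\frac{d+1}{(c+1)(d_i+1)}\le\frac2{d_i}.$$
So one entry contributes at most $4j(j+B)/d^2$. All $n'$ entries contribute $\lesssim ud\tau(\eta^2+B^2/d^2)\lesssim\eta^2u\Phi+1$, by (4).

Altogether $\mathrm{KL}(\mathbb P\|\mathbb Q)\lesssim1+u\Delta^2/\Phi$. Since $L$ is large, (6) gives $\Phi\lesssim u\Delta^2/L$. ∎

## Appendix B. Proof of Theorem 7

### B.1 The lower bound

The curve includes accuracy, so $\mathrm{OPT}\gtrsim T_{\rm acc}$. Fix $k\ge2$. The function $g(p)=\{1-(1-p)^k\}/k$ has slope in $[1/e,1]$ on $[0,1/k]$. Corollary 6 gives
$$\Psi(p,\mathcal B_k,\varepsilon M/k)\lesssim\bar n+Lk|\mathcal B_k|/(\varepsilon M).$$
If $|\mathcal B_k|\le20\varepsilon M$, the last term is at most $20LK$.

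Otherwise put $\beta=20\varepsilon M/(k|\mathcal B_k|)\le1/k$, and multiply $1-p_x$ by $1-\beta$ on $\mathcal B_k$. Pass@$k$ rises by at least $(|\mathcal B_k|/M)\cdot\frac14\cdot\frac{k\beta}2>2\varepsilon$. One answer has divergence at most $2\beta$. By (3), the last term is $\lesssim\bar n$.

### B.2 The upper bound

Let $\ell$ be the smallest power of two above $C\log\{K/(\varepsilon\delta)\}$, for a large constant $C$.

*Small budgets.* Certify the budgets up to $2\ell$, at precision $\varepsilon/2$ and level $\delta/2$, with the race of Theorem 1(ii). Each routine in that race has a reference label $b\in\{0,1\}$. A draw is now a path of $2\ell$ answers. The vector $D$ records which pass@$j$ outcomes differ from $b$, and the flag is raised if any answer differs from $b$. Flag rates grow by a factor between $1$ and $2\ell$. By (1), the cost is $\widetilde O(T_{\rm acc})$.

*Larger budgets.* For each power of two $k$ with $2\ell\le k<K$, estimate $\theta_j-\theta_k$ for $k<j\le2k$. Use precision $\varepsilon'=\varepsilon/(2\lceil\log_2K\rceil)$, and split the remaining level equally. These increments telescope to the whole curve.

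A draw is a path stopped at its first success or after $2k$ answers. Its coordinate $D_j$ indicates that the first success lies in $(k,j]$. Put
$$h=k/\ell\ge2,\qquad c=\langle\min(2k,1/p)\rangle,\qquad\varphi=\bigl\langle(1-p)^k\{1-(1-p)^k\}\bigr\rangle .$$
Race two procedures. The first is pooled, with flag $\mathbf 1\{D\ne0\}$. By Wald's identity it costs $\widetilde O(c/\varepsilon+c\varphi/\varepsilon^2)$.

The second is entered only if $M\le\varepsilon^{-2}$. It samples each question until $\ell/2$ successes or $k$ answers, at expected total cost at most $\ell Mc$. It keeps the questions with fewer than $\ell/2$ successes. By Chernoff's bounds, outside an event of probability $Me^{-\ell/12}$, all kept questions lie in $\mathcal B_h$ and all dropped ones have $kp_x>\ell/4$. The dropped questions then change each increment by at most $e^{-\ell/4}\le\varepsilon'/2$.

Run the routine on the kept questions with tolerance $\varepsilon'M/2$, flagging any path with a success. On $\mathcal B_h$ the flag rate lies between $hp_x/2$ and $2\ell hp_x$. By (P1)–(P3), the cost is
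$$\widetilde O\{k\Psi(hp,\mathcal B_h,\varepsilon M)\}=\widetilde O\{\Psi(p,\mathcal B_h,\varepsilon M/h)\}=\widetilde O(T_{\rm pass}).$$
On the exceptional event the routine costs $\widetilde O(K/\varepsilon^2)$. For large $C$ that event is negligible in both cost and level.

*The remaining cost.* It is left to show that
$$c/\varepsilon+c\min(M,\varphi/\varepsilon^2)=\widetilde O(T_{\rm pass}).\tag{7}$$
Let $f_i=|\mathcal B_i|/M$, and let $i$ maximize $if_i$ over the powers of two up to $h$. Grouping questions by the dyadic range of $\min(h,1/p_x)$ gives $c=\widetilde O(if_i)$.

If $i=1$, then $f_2\le1/2$, so $\theta\ge1/4$. Since $\varphi\le1-\theta$, the left side of (7) is $\widetilde O(T_{\rm acc})$.

If $i\ge2$, put $y=(i/M)\sum_{\mathcal B_i}p_x$. Questions outside $\mathcal B_h$ contribute at most $e^{-\ell}\le\varepsilon$ to $\varphi$. If $i=h$, those inside contribute at most $\ell y$. If $i<h$, then $f_{2i}\le f_i/2$, so $y\ge f_i/4$, and those inside contribute at most $f_h\le4y$. The left side of (7) is thus
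$$\widetilde O\{if_i/\varepsilon+if_i\min(M,y/\varepsilon^2)\}.$$
The first summand is at most the first term of $\Psi(p,\mathcal B_i,\varepsilon M/i)$. The second is at most $e$ times its third term, as one sees by separating $r\ge i$ from $r<i$. ∎

## Appendix C. Proofs for best-of-$k$

### C.1 Theorem 9(i)

Certify $\theta_1$ to within $\varepsilon/2$ by Theorem 1. Since $p$ and $1-p$ are both at most $e^{-\sigma^2}$, this costs $\lesssim LM_\varepsilon+\Psi(\sigma_1^2,\mathcal X,\varepsilon M)$.

For each power of two $k<K$, run the routine on $\mathcal X$ with paths of $2k$ answers. Take $D=(W_j-W_k)_{k<j\le2k}$, flag $\mathbf 1\{D\ne0\}$, and tolerance $\varepsilon M/(2\lceil\log_2K\rceil)$. Split $\delta$ equally among all these runs. The increments telescope to a valid band. By Lemma 8(ii), (P1) and (P3), level $k$ costs $\widetilde O\{k\Psi(\sigma_k^2,\mathcal X,\varepsilon M)\}$. ∎

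### C.2 Theorem 9(ii)

If $M_\varepsilon$ is the larger term of $T_{\rm best}$, then $M\ge2$. Make $\lfloor M/2\rfloor$ questions always right and the rest always wrong, with uniform scores. This law has no noise, and Theorem 1 gives $\mathrm{OPT}\gtrsim M_\varepsilon$.

Otherwise let $k$ attain the maximum, and put
$$q_x=\frac{\omega_k(x)}k\mathbf 1\{\omega_k(x)\ge\varepsilon\},\qquad\xi=\log(e/\varepsilon),\qquad a=\min(1,2\xi/k).$$
Under $Q$, an answer at $x$ is correct with probability $q_x$ and then scores $1$. An incorrect answer scores $2$ with probability $a$, and $0$ otherwise. Add independent uniform noise on $[0,1/2]$ to all scores.

Such an answer can be simulated from one coin flip, whatever the bias. For bias $q$, the best-of-$j$ accuracy is
$$G_j(q)=\{1-a(1-q)\}^j-\{(1-a)(1-q)\}^j\le jq\{1-a(1-q)\}^{j-1}.$$

*$Q$ is no noisier.* It suffices to show $G_j(q_x)\le\omega_j(x)$ when $q_x>0$. For $j\le k$ this follows from $G_j\le jq_x$ and Lemma 8(i). For $j>k$ it suffices, by the same lemma, that $G_j\le\omega_k^{j/k}$. If $a=1$ then $G_j=q_x^j$ and this is clear. If $a<1$ then $a(1-q_x)\ge\xi/k$, so
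$$G_j\le\omega_k\,\frac jk\,(\varepsilon/e)^{j/k-1}\le\omega_k\,\varepsilon^{j/k-1}\le\omega_k^{j/k}.$$

*$Q$ is expensive.* Let $i=\lceil k/(4\xi)\rceil$. On $[0,1/k]$, the slope of $g=G_i/i$ is at most $1$ and at least
$$\{(1-a)(1-q)\}^{i-1}\ge1-(i-1)(a+q)\ge1/4 .$$
Corollary 6 and Lemma 3, followed by (P2) and (P1), give
$$\mathrm{OPT}(Q)\gtrsim\Psi(q,\mathcal X,\varepsilon M/i)\ge k\,\Psi(kq,\mathcal X,\varepsilon M)/(4\xi)^2 .$$
The rates $kq$ differ from $\omega_k$ only where $\omega_k<\varepsilon$. Restoring those entries adds at most $\sqrt\varepsilon$ to the average square root and at most $\varepsilon$ to $\langle se^{-rs}\rangle$. Both changes are absorbed by the term $L/\varepsilon$. Finally, (P3) replaces $\omega_k$ by $\sigma_k^2$. ∎

### C.3 Corollary 10

*Upper bound.* By Lemma 8(iii), $k\langle\sigma_k\rangle^2\le27\Gamma_0$. It remains to bound
$$k\min_r\{rM+\langle\sigma_k^2e^{-r\sigma_k^2}\rangle/\varepsilon^2\}.$$
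The choice $r=0$ gives $\lesssim\sqrt{K\Gamma_0}/\varepsilon^2$. Since $\sigma^2e^{-r\sigma^2}\le\sigma/\sqrt r$, the choice $r=\{\langle\sigma_k\rangle/(M\varepsilon^2)\}^{2/3}$ gives $\lesssim(K^2M\Gamma_0)^{1/3}\varepsilon^{-4/3}$.

*Lower bound.* Lemma 3 and the noiseless law of C.2 give the first two terms. For the others, give a fraction $f$ of the questions bias $s/(2K)$, with $s\le1$, and give the rest bias zero. Let the score be $Y$ plus uniform noise on $[0,1/2]$. Then best-of-$k$ equals pass@$k$.

Allocating equally to the noisy questions and using $v_k\le k\sigma_k^2$ gives $\Gamma\le Kf^2s$. Corollary 6, with the function $g$ of B.1 at budget $K$, and Lemma 3 give
$$\mathrm{OPT}\gtrsim K\bigl\{f^2s/\varepsilon^2+\min(M/s,\ fs/\varepsilon^2)\bigr\}.$$
Put $\zeta=\Gamma_0/K$. The choice $f=1$, $s=\zeta$ gives the third term.

The fourth term is $Kz$, where $z=\min\{\sqrt\zeta/\varepsilon^2,(M\zeta)^{1/3}\varepsilon^{-4/3}\}$. We may assume $z>\max(\zeta/\varepsilon^2,1/\varepsilon)$, since otherwise an earlier term covers it. Take
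$$f_0=\zeta/(\varepsilon^2z)<1,\qquad s=\varepsilon^4z^2/\zeta\le1 .$$
Then $f_0^2s=\zeta$, $f_0s/\varepsilon^2=z$ and $M/s\ge z$. These imply $f_0M\ge\varepsilon^2z^2>1$. So $f=\lfloor f_0M\rfloor/M$ is at least $f_0/2$, and it gives $\mathrm{OPT}\gtrsim Kz$. ∎
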